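# OPTIMAL JOINTLY PRIVATE MATROID OPTIMIZATION, WITH AN APPLICATION TO MATROID BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many matroid optimization problems the elements are people, and their weights are private. Existing private algorithms for matroid bandits hide one round of feedback, which does little for a person who is observed in every round. We protect everything an element ever reports, using joint differential privacy. The constraint is the union of $k$ copies of an arbitrary matroid with $L$ elements and rank $r$.

Our first algorithm, `JDP-Greedy`, is purely $\varepsilon$-jointly private and runs in polynomial time. With probability $1-\gamma$ it returns a feasible set that *contains* an optimal solution for capacity $k-s$. For polynomially many weight levels, $s=O(\ln(L/\gamma)/\varepsilon)$. This overhead has no rank factor, although a matroid can impose exponentially many constraints. A matching lower bound shows that, for $\gamma\le 1/L$, the worst-case loss of weight is $\Theta(r\min\{k,\ln(1/\gamma)/\varepsilon\})$.

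Our second algorithm, `JDP-MAT`, learns unknown weights from semi-bandit feedback while hiding each arm's entire reward history. For fixed $\alpha$ and $\varepsilon$, a polylogarithmic capacity lets it earn a $1-\alpha$ fraction of the optimal return over $n$ rounds, up to regret $\tilde O(\sqrt{LKn})$, where $K$ bounds the number of arms played per round. The privacy analysis rests on a submodular potential under which one person's total influence on all public decisions is at most one.

## 1 INTRODUCTION

We study maximum-weight selection under a matroid constraint when each base arm is a person. There is a public matroid $M$ on a set $E$ of $L$ base arms, and a capacity $k$. A set of arms is feasible if it splits into $k$ independent sets. In the one-shot problem, each arm reports a weight and we seek a heavy feasible set. In the bandit problem of Kveton et al. (2014), the mean weights are unknown. The learner selects a set in each of $n$ rounds and observes a random weight for each selected arm.

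For example, suppose a platform assigns workers to tasks for which they are qualified, and each task takes $k$ workers. Then $M$ is a transversal matroid, and the observed weights are the workers' performance records. With a graphic matroid, one buys links from their owners to form $k$ forests. With a linear matroid, at most $ki$ selected feature vectors may lie in any subspace of dimension $i$. This is the capacity-$k$ form of the diversity constraint in Kveton et al. (2014).

Chandak, Hu and Hegde (2023) designed matroid bandit algorithms that hide the weights of any single round. In the examples above, however, one person contributes to many rounds. Ordinary differential privacy for that person's whole record would prevent learning, since the decision to select a worker could barely depend on the worker's performance. The appropriate notion is *joint* differential privacy (Kearns et al., 2014). Each person learns whether they were selected, and all the others together learn almost nothing about that person's data.

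The difficulty is that people compete for capacity, so rejecting one person reveals that others did well. The greedy algorithm saturates up to $r$ nested constraints out of exponentially many, and one person can affect all of them. Dividing the privacy budget among these decisions would make the required capacity polynomial in $r$. General methods for private packing need capacity polynomial in the number of constraints. We show that logarithmic capacity is enough for every matroid.

Our contributions are as follows.

1. `JDP-Greedy` publishes a differentially private price for each arm. With high probability, the arms that beat their prices form a feasible set containing the greedy optimum for capacity $k-s$, where $s$ is logarithmic (Theorems 1 and 2). The result extends to intersections of matroids (Corollary 1).
2. `JDP-MAT` protects each arm's whole reward history in a matroid bandit. Its regret is $\tilde O(\sqrt{LKn})$ plus an $\tilde O(1/(k\varepsilon)+1/\sqrt k)$ fraction of the optimal return (Theorems 3 and 4).
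3. A lower bound matches the loss of `JDP-Greedy` up to a universal constant. It also shows that a small failure probability is unavoidable (Theorem 5 and Corollary 2).

## 2 Jointly Private Matroid Bandits

We first describe the optimization and learning problems, and then the privacy requirement.

### 2.1 Matroid Bandits

Let $M$ be a loopless matroid on $E$, given by an independence oracle. Write $\mathrm{rk}$ for its rank function and $r=\mathrm{rk}(E)$. The closure of $A$ is $\mathrm{cl}(A)=\{e:\mathrm{rk}(A+e)=\mathrm{rk}(A)\}$, where $A+e=A\cup\{e\}$. A *flat* is a set equal to its closure. There are at most $L^i$ flats of rank $i$, since each is the closure of $i$ arms. For a vector $w$, write $w(A)=\sum_{e\in A}w(e)$.

For an integer $h\ge0$, call $S\subseteq E$ *$h$-feasible* if

$$|S\cap A|\le h\cdot\mathrm{rk}(A)\qquad\text{for all }A\subseteq E. \tag{1}$$

It suffices to check (1) on flats. By the matroid union theorem, the $h$-feasible sets are exactly the unions of $h$ independent sets. They form a matroid $M^h$ whose independence can be tested in polynomial time (Edmonds, 1965; Schrijver, 2003, Chapter 42).

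For nonnegative weights, Algorithm 1 finds a maximum-weight $h$-feasible set $G_h$. We denote its weight by $\mathrm{OPT}_h$. Keeping the heaviest $h$ of $k$ disjoint independent sets shows that

$$\mathrm{OPT}_h\ge (h/k)\,\mathrm{OPT}_k\qquad (0\le h\le k). \tag{2}$$

**Algorithm 1** Greedy with capacity $h$

1. Sort the arms by decreasing weight, breaking ties by a fixed public order. Set $G_h=\varnothing$.
2. For each arm $e$ in turn, add $e$ to $G_h$ if $G_h+e$ is $h$-feasible. Otherwise *reject* $e$.

In the bandit problem, the vectors $w_1,\dots,w_n\in[0,1]^E$ are i.i.d. with unknown mean $\bar w$. In round $t$ the learner selects $A^t\subseteq E$ and observes $w_t(e)$ for $e\in A^t$. The set need not be a basis, and an infeasible set earns nothing. With $\mathrm{OPT}_k$ computed from $\bar w$, the regret is

$$R_n=n\,\mathrm{OPT}_k-\sum_{t=1}^n\mathbb E\big[\bar w(A^t)\,\mathbb 1\{A^t\text{ is }k\text{-feasible}\}\big]. \tag{3}$$

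We put $K=\min\{kr,L\}$, which bounds the size of a $k$-feasible set.

### 2.2 Joint Differential Privacy

Two inputs are *$e$-neighbors* if they differ only in the data of arm $e$. This data is $w(e)$ in the one-shot problem and the whole sequence $w_1(e),\dots,w_n(e)$ in the bandit problem. The change may be arbitrary.

**Definition 1.** (Kearns et al., 2014). Let $\mathcal B_{-e}$ denote the output of an algorithm $\mathcal B$ with $e$ deleted from every selected set. The algorithm is $(\varepsilon,\delta)$-*jointly differentially private* (JDP) if, for every arm $e$, all $e$-neighbors $\mathbf W,\mathbf W'$ and every event $\mathcal D$,

$$\mathbb P\{\mathcal B_{-e}(\mathbf W)\in\mathcal D\}\le \exp(\varepsilon)\,\mathbb P\{\mathcal B_{-e}(\mathbf W')\in\mathcal D\}+\delta. \tag{4}$$

We write $\varepsilon$-JDP when $\delta=0$. A public message is $\varepsilon$-DP if (4) holds for the whole message with $\delta=0$. Throughout, $0<\varepsilon\le1$. We use group privacy and basic adaptive composition (Dwork & Roth, 2014), together with the following fact.

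**Fact 1.** (Billboard lemma, Hsu et al., 2014). Suppose a public message is $\varepsilon$-DP, and each arm's selections are computed from that message, its own data and its own independent coins. Then the algorithm is $\varepsilon$-JDP.

Our algorithms are $\varepsilon$-JDP and, on every input, feasible with probability at least $1-\gamma$. One can instead select nothing as soon as an infeasible set comes up. This changes the output distribution by at most $\gamma$ in total variation. The modified algorithm is therefore always feasible and $(\varepsilon,4\gamma)$-JDP.

## 3 Related Works

Kveton et al. (2014) introduced matroid bandits. Chen et al. (2020) studied private combinatorial semi-bandits. Chandak et al. (2023) obtained regret $O(L\ln(n)/\Delta+LK\ln(n)\min\{K,\ln n\}/\varepsilon)$ for private matroid bandits with reward gap $\Delta$. These privacy guarantees protect one round. The same is true of joint privacy in Shariff & Sheffet (2018) and in *The Price of Joint Differential Privacy in Bandits* (2027). Our guarantee protects one arm across all rounds, and neither kind implies the other.

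The closest results concern jointly private allocation. Hsu et al. (2014) handled matchings with one supply constraint per good. Hsu et al. (2016) treated convex programs. Huang & Zhu (2018) showed that supply of order $\sqrt F/(\alpha\varepsilon)$, up to logarithms, is necessary and sufficient for loss $\alpha L$ under $F$ general packing constraints. These works allow richer private preferences or demands than we do. Applied to (1), however, the packing bound can be exponential. To our knowledge, no polylogarithmic capacity bound was known for general matroids. Table 1 compares the guarantees. Private spanning trees in the sense of Sealfon (2016) are a different problem, in which the tree is published and only small changes of the weights are hidden.

Several of our ingredients come from earlier work.

- Filtering elements by the span of a random sample is due to Karger et al. (1995) and Karger (1998).
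- Charging a person only once over many private decisions appears in Gupta et al. (2010).
- Ghazi et al. (2024) turn a one-sided privacy bound into pure privacy by subsampling.
- Kaplan et al. (2025) use the stability of a greedy partition into independent sets to compute linear spans under approximate privacy.
- Our bandit algorithm uses doubling epochs with fresh estimates, as Chandak et al. (2023) do. It combines a square-root regularizer (Audibert et al., 2014) with an epoch induction in the style of Agarwal et al. (2014).

The new steps are to compute prices from the *rejected* arms alone, and to compute them with the potential (5) below.

**Table 1:** Capacity sufficient for jointly private allocation among $L$ people. Here $m$ is the number of weight levels.

| Result | Constraints | Privacy | Capacity | Value |
|---|---|---|---|---|
| Hsu et al. (2014) | one per good | pure | $\tilde O(1/(\alpha^3\varepsilon))$ | $\mathrm{OPT}-\alpha L$ |
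| Huang & Zhu (2018) | $F$ packing constraints | approximate | $\tilde O(\sqrt F/(\alpha\varepsilon))$ | $\mathrm{OPT}-\alpha L$ |
| Theorem 2 | any matroid | pure | $O(\ln(mL/\gamma)/(\alpha\varepsilon))$ | $(1-\alpha)\mathrm{OPT}$ |
| Corollary 1 | any $d$ matroids | pure | $\tilde O(d/(\alpha^3\varepsilon))$ | $\mathrm{OPT}-\alpha L$ |

## 4 Algorithms and Analysis

We begin with notation. Suppose the weights lie in a public set $\mathcal W$ of $m$ nonnegative numbers. A *slot* is a pair $(v,e)\in\mathcal W\times E$. List the $mL$ slots $(v_\tau,e_\tau)$ by decreasing $v$, breaking ties by the public order on arms. A slot is *occupied* if $w(e_\tau)=v_\tau$. The occupied slots appear in the order used by Algorithm 1.

For a positive integer $b$ and sets $X,Z\subseteq E$, define

$$g(X,Z)=\min_{Z\subseteq A\subseteq E}\big\{b\cdot\mathrm{rk}(A)+|X\setminus A|\big\},\qquad c(e\mid X,Z)=g(X,Z+e)-g(X,Z). \tag{5}$$

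To interpret this, load a matroid union of capacity $b$ with the arms of $X$ and with unlimited parallel copies of the arms of $Z$. Then $c(e\mid X,Z)$ counts the further copies of $e$ that fit. Each value of $g$ is a submodular minimization, so it can be computed in polynomial time (Schrijver, 2003, Chapter 45).

### 4.1 Jointly Private Greedy for Matroid Optimization

Algorithm 2 first runs the non-private greedy algorithm in secret. It then scans the slots and keeps a secret sample $X$ of the rejected arms. At every slot, occupied or not, it tosses a public coin that may *close* the slot's arm. Closing becomes likely when little room remains for that arm. A closed arm joins $Z$, which uses up the remaining room. This last step is what prevents one person from influencing many closings.

**Algorithm 2** `JDP-Greedy`

1. **Input:** matroid $M$, weights $w\in\mathcal W^E$, integer $h\ge0$, and parameters $\varepsilon$ and $\gamma\in(0,1/2]$.
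2. Set $b=\lceil\log_2(2mL/\gamma)\rceil$, $p=\tanh(\varepsilon/2)$ and $X=Z=S=\varnothing$.
3. Compute $G_h$ by Algorithm 1.
4. **For** $\tau=1,\dots,mL$:
   - (a) Draw and publish $y_\tau\sim\mathrm{Bernoulli}\big(2^{-c(e_\tau\mid X,Z)}\big)$. If $y_\tau=1$, add $e_\tau$ to $Z$.
   - (b) If slot $\tau$ is occupied and $e_\tau\notin Z$, add $e_\tau$ to $S$.
   - (c) If slot $\tau$ is occupied and $e_\tau\notin G_h$, add $e_\tau$ to $X$ with probability $p$, using a fresh secret coin.
5. **Output** $S$.

Define the price $\pi(e)$ as the largest $v$ such that the coin of slot $(v,e)$ equals 1, or $-\infty$ if there is none. Then $S=\{e:w(e)>\pi(e)\}$. Algorithm 2 has the following guarantees.

**Theorem 1.** The transcript $y=(y_\tau)$ is $\varepsilon$-DP, and Algorithm 2 is $\varepsilon$-JDP.

*Proof.* Let $\mathcal R$ be the set of occupied slots whose arms Algorithm 1 rejects. We may draw the secret coins in advance, obtaining a subset $\Sigma\subseteq\mathcal R$ that contains each slot independently with probability $p$. Given $\Sigma$, the transcript has a distribution $P_\Sigma$ that does not otherwise depend on the weights. Put $Q_{\mathcal R}=\mathbb E_\Sigma P_\Sigma$.

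Let $\mathcal R$ and $\mathcal R'$ come from neighboring inputs. By Lemma 1 in Section 4.3, each consists of a common set $\mathcal R_0$ and at most one more slot. By Lemma 2, adding that slot $u$ to any $\Sigma\subseteq\mathcal R_0$ gives $0\le P_{\Sigma+u}(y)\le2P_\Sigma(y)$. Since $u$ is sampled with probability $p$,

$$(1-p)\,Q_{\mathcal R_0}(y)\le Q_{\mathcal R}(y)\le(1+p)\,Q_{\mathcal R_0}(y).$$

The same holds for $\mathcal R'$. Hence

$$Q_{\mathcal R}(y)\le\frac{1+p}{1-p}\,Q_{\mathcal R'}(y)=\exp(\varepsilon)\,Q_{\mathcal R'}(y).$$

Whether $e\in S$ depends only on $y$ and $w(e)$, so Fact 1 applies. □

**Theorem 2.** Let

$$s=\lceil 8b/p\rceil=O\left(\frac{\ln(mL/\gamma)}{\varepsilon}\right). \tag{6}$$

Algorithm 2 runs in time polynomial in $L$, $m$ and $\ln(1/\gamma)$. For every matroid and every input, with probability at least $1-\gamma$,

$$G_h\subseteq S\qquad\text{and}\qquad S\setminus G_h\text{ is }s\text{-feasible}. \tag{7}$$

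In particular, if $k\ge s$ and $h=k-s$, then on this event $S$ is $k$-feasible and

$$w(S)\ge\mathrm{OPT}_{k-s}\ge(1-s/k)\,\mathrm{OPT}_k .$$

**Discussion** Theorem 2 is proved in Appendix A. Its guarantee holds person by person: everyone whom the greedy algorithm would choose at capacity $k-s$ is chosen by the private algorithm. The theorem also says something about small capacities. With $h=1$, it gives private prices that shortlist a maximum-weight basis of any matroid within $O(\ln(mL/\gamma)/\varepsilon)$ independent sets.

Arbitrary weights in $[0,1]$ can be rounded down to multiples of $1/L$, which costs at most 1 in total. The loss is then at most $sr+1$, with $s=O(\ln(L/\gamma)/\varepsilon)$.

Repeated calls handle several constraints at once. The proof is in Appendix C.

**Corollary 1.** Let $M_1,\dots,M_d$ be $d\ge2$ matroids on $E$, let $w\in[0,1]^E$, and let $0<\gamma\le\alpha\le1/2$. Suppose that $k\ge Cd\ln(d)\ln(dL/\gamma)/(\alpha^3\varepsilon)$ for a large universal constant $C$. Then a polynomial-time $\varepsilon$-JDP algorithm returns a set that is $k$-feasible in all $d$ matroids with probability at least $1-\gamma$. Its expected weight is at least $\mathrm{OPT}-4\alpha L$, where $\mathrm{OPT}$ is the largest weight of such a set.

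### 4.2 Jointly Private Learning for Matroid Bandits

Calling Algorithm 2 in every round would exhaust the privacy budget, because the same people take part each time. `JDP-MAT` calls it once per epoch, to compute a probability of playing each arm. Each arm is split into $n$ *tokens*, each worth probability $1/n$. An arm's first tokens carry a large exploration bonus.

Let $\tilde M$ be the matroid on $E\times[n]$ in which the tokens $(e,i)$ are parallel copies of $e$. Ties between tokens are broken lexicographically. Fix $0<\gamma\le\min\{1/2,1/(Ln)\}$ and set

$$J=\lceil\log_2(n+1)\rceil,\qquad \ell=\ln(4Ln/\gamma),\qquad \eta_j=15\sqrt{\ell/2^j}.$$

Token weights are multiples of $1/n$ in $[0,1+\eta_0\sqrt n]$. Let $\tilde s$ be the value of (6) for $\tilde M$ with these weight levels, privacy parameter $\varepsilon/(Jn)$ and failure probability $\gamma/(2J)$. Put

$$s_1=\lceil\tilde s/n\rceil=O(J\ell/\varepsilon),\qquad s_2=\lceil\sqrt{2k\ell}\,\rceil,\qquad k'=k-s_1-s_2 .$$

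If $k'<0$, we always play $\varnothing$, and the theorems below are trivial.

**Algorithm 3** `JDP-MAT`

1. Set $\hat w_0(e)=0$ for every $e\in E$.
2. **For** $j=0,\dots,J-1$:
   - (a) Let the token weight $u_j(e,i)$ be $\hat w_j(e)+\eta_j\sqrt{n/i}$, rounded down to a multiple of $1/n$.
   - (b) Run Algorithm 2 on $\tilde M$ with weights $u_j$, capacity $h=nk'$, and parameters $\varepsilon/(Jn)$ and $\gamma/(2J)$.
   - (c) Let $q_j(e)$ be the fraction of the tokens of $e$ that are selected.
   - (d) In each round $t$ with $2^j\le t\le\min\{2^{j+1}-1,n\}$, put each arm $e$ in $A^t$ independently with probability $q_j(e)$.
   - (e) Let $\hat w_{j+1}(e)$ be the mean of the weights of $e$ observed in this epoch, or 0 if there are none.

Algorithm 3 has the following guarantees.

**Theorem 3.** Algorithm 3 is $\varepsilon$-JDP with respect to each arm's entire reward sequence.

*Proof.* Implement step (d) with an independent uniform random number for each arm and round, and condition on all these numbers. Given the earlier transcripts, an arm's plays and token weights depend only on its own rewards. For neighboring inputs with the same earlier transcripts, the next call therefore differs in at most $n$ token weights.

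By Theorem 1 and group privacy, the transcript of that call is $(\varepsilon/J)$-DP. By composition, the $J$ transcripts together are $\varepsilon$-DP. The other arms' plays are the same function of the transcripts on both inputs. Averaging over the uniform numbers gives (4). □

**Theorem 4.** On every reward sequence, with probability at least $1-\gamma$, all sets played by Algorithm 3 are $k$-feasible. In every stochastic environment,

$$R_n\le 620\sqrt{LKn\ell}+\frac{s_1+s_2}{k}\,n\,\mathrm{OPT}_k . \tag{8}$$

**Discussion** Theorem 4 is proved in Appendix B. Up to a logarithm, the first term is the usual non-private rate for semi-bandits (Audibert et al., 2014). The second term is at most $\alpha n\,\mathrm{OPT}_k$ once $k\ge C(\ell/\alpha^2+J\ell/(\alpha\varepsilon))$, for a universal constant $C$.

Since $\mathrm{OPT}_k\le kr$, the second term is also $\tilde O(nr(1/\varepsilon+\sqrt k))$. Section 5 shows that a term linear in $n$ is unavoidable. Ours has the optimal order up to logarithms when $1/\varepsilon\le k\le1/\varepsilon^2$. For larger $k$, the term $\sqrt k$ from the independent sampling in step (d) dominates, and we do not claim that (8) is tight.

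### 4.3 Privacy Loss Decomposition

The privacy analysis has two steps. One person accounts for at most one rejected slot, and one sampled slot has total influence at most one on the closings.

**Lemma 1.** For neighboring inputs, the sets $\mathcal R$ and $\mathcal R'$ of rejected slots each consist of a common set $\mathcal R_0$ and at most one more slot.

*Proof.* Let the inputs differ at arm $a$. Run Algorithm 1 on $E\setminus\{a\}$. Call its output $G^0$ and its set of rejected slots $\mathcal R_0$. Both are the same for the two inputs.

The greedy algorithm rejects an arm exactly when the earlier arms span it in $M^h$. Inserting $a$ anywhere in the order preserves this property, so $\mathcal R_0\subseteq\mathcal R$. Also $|G_h|\ge|G^0|$, because $G_h$ is a basis of $M^h$. Therefore

$$|\mathcal R|=L-|G_h|\le L-|G^0|=|\mathcal R_0|+1.$$

The same argument applies to $\mathcal R'$. □

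**Lemma 2.** If $\Sigma+u\subseteq\mathcal R$ and $u\notin\Sigma$, then $P_{\Sigma+u}(y)\le2P_\Sigma(y)$ for every transcript $y$.

*Proof.* Let $f=e_u$ and $\mu(X,Z)=g(X+f,Z)-g(X,Z)$. Fix $y$. Let $(X_\tau,Z_\tau)$ be the state after $\tau-1$ slots in the run with sample $\Sigma$ and outcomes $y$. The run with sample $\Sigma+u$ has the same state for $\tau\le u$, and state $(X_\tau+f,Z_\tau)$ afterwards. Let $c_\tau$ and $c'_\tau$ be the values of $c$ used at slot $\tau$ in the two runs.

By Lemma 3 below, $c'_\tau\le c_\tau$. Thus an outcome $y_\tau=0$ is no more likely in the second run, and an outcome $y_\tau=1$ is more likely by the factor $2^{c_\tau-c'_\tau}$.

By the same lemma, $\mu_\tau:=\mu(X_\tau,Z_\tau)$ is a nonincreasing sequence in $\{0,1\}$. If $\tau>u$ and $y_\tau=1$, then $Z_{\tau+1}=Z_\tau+e_\tau$ and $X_{\tau+1}\supseteq X_\tau$. Expanding the definitions gives

$$c_\tau-c'_\tau=\mu(X_\tau,Z_\tau)-\mu(X_\tau,Z_\tau+e_\tau)\le\mu_\tau-\mu_{\tau+1}. \tag{9}$$

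Summing (9) yields $\sum_{\tau:y_\tau=1}(c_\tau-c'_\tau)\le1$. The product of the factors is therefore at most 2. □

**Lemma 3.** The function $g$ is nondecreasing in both arguments. For all arms $e$ and $f$, both $c(e\mid X,Z)$ and $g(X+f,Z)-g(X,Z)$ are nonincreasing in $X$ and in $Z$. The latter takes values in $\{0,1\}$.

*Proof.* Monotonicity of $g$ and the last claim follow directly from (5).

Let $A_1$ and $A_2$ attain the minima for $(X_1,Z_1)$ and $(X_2,Z_2)$. Then

$$|(X_1\cup X_2)\setminus(A_1\cup A_2)|+|(X_1\cap X_2)\setminus(A_1\cap A_2)|\le|X_1\setminus A_1|+|X_2\setminus A_2|.$$

Indeed, an arm counted on the left is counted on the right. An arm counted twice on the left lies in both $X_i$ and in neither $A_i$, so it is counted twice on the right.

Use $A_1\cup A_2$ and $A_1\cap A_2$ as candidates in (5). Submodularity of $\mathrm{rk}$ gives

$$g(X_1\cup X_2,Z_1\cup Z_2)+g(X_1\cap X_2,Z_1\cap Z_2)\le g(X_1,Z_1)+g(X_2,Z_2).$$

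So $g$ is a monotone submodular function on two disjoint copies of $E$. The marginal values of such a function are nonincreasing. □

## 5 Lower Bound

The following bound applies to every matroid once its elements have enough parallel copies, for example when there are many workers with each set of qualifications.

**Theorem 5.** Suppose $M$ has a basis each of whose $r$ arms lies in a parallel class of size at least $2k$. Let $\gamma,\delta\ge0$, and suppose that

$$j=\left\lfloor\min\left\{\frac{k}{500},\ \frac1\varepsilon\ln\frac{1}{4(\gamma+\delta/\varepsilon)}\right\}\right\rfloor\ge1 .$$

There is a distribution on $w\in\{0,1\}^E$ with the following property. Every $(\varepsilon,\delta)$-JDP algorithm whose output $S$ is $k$-feasible with probability at least $1-\gamma$ on each input satisfies

$$\mathbb E[\mathrm{OPT}_k-w(S)]\ge rj/4.$$

*Proof.* In the $i$-th parallel class, fix a set $C_i$ of $k+j$ arms. Draw independent uniform subsets $D_i\subseteq C_i$ of size $j$. Give weight 1 to $\bigcup_i(C_i\setminus D_i)$ and weight 0 to all other arms. The arms of weight 1 form a $k$-feasible set, so the loss is $\sum_i|(C_i\setminus D_i)\setminus S|$.

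Fix $i$ and condition on the other subsets. Write $C=C_i$ and $D=D_i$, and let $w^D$ be the input. Let $\mathcal E_D$ be the event $|(C\setminus D)\setminus S|<j/2$. It suffices to show that $\mathbb E_D\,\mathbb P_{w^D}(\mathcal E_D)\le1/2$.

Let $w^+$ be the input in which all of $C$ has weight 1. It does not depend on $D$. A feasible output omits at least $j$ arms of $C$, because $C$ has rank one. Fix $j$ omitted arms. The event $\mathcal E_D$ requires $D$ to contain more than half of them. A union bound over their subsets gives

$$\mathbb E_D\,\mathbb P_{w^+}(\mathcal E_D)\le\gamma+2^j(j/k)^{j/2}.$$

The inputs $w^D$ and $w^+$ differ only on $D$, while $\mathcal E_D$ depends only on $S\setminus D$. We may therefore apply (4) once for each arm of $D$. Using $\sum_{a=0}^{j-1}\exp(a\varepsilon)\le\exp(j\varepsilon)/\varepsilon$, we obtain

$$\mathbb E_D\,\mathbb P_{w^D}(\mathcal E_D)\le\exp(\varepsilon j)\Big(\gamma+\frac\delta\varepsilon\Big)+\Big(2\exp(\varepsilon)\sqrt{j/k}\Big)^j\le\frac14+\frac14 .\qquad\square$$

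When $\gamma=\delta=0$, the logarithm is read as $+\infty$, and a constant fraction of the optimum is lost however large $k$ is. A small failure probability is therefore necessary.

The theorem also applies to each round of a bandit problem with constant rewards $w_t=w$. The hard distribution does not depend on the round, so $R_n\ge nrj/4$ in some environment.

**Corollary 2.** Let $M$ be as in Theorem 5, let $k\ge500$, and let the weights lie in $[0,1]$. Consider $\varepsilon$-JDP algorithms that are feasible with probability at least $1-\gamma$, where $0<\gamma\le1/L$. Their least worst-case expected loss is

$$\Theta\big(r\min\{k,\ \ln(1/\gamma)/\varepsilon\}\big).$$

For always-feasible $(\varepsilon,\delta)$-JDP algorithms with $0<\delta\le1/L^2$, the same formula holds with $\delta$ in place of $\gamma$.

*Proof.* If $k\ge s$, Theorem 2 with rounded weights loses at most $sr+1+\gamma L$ in expectation. If $k<s$, the empty set loses at most $kr$. For the second upper bound, take $\gamma=\delta/4$ and use the modification in Section 2.2.

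The first lower bound is Theorem 5 with $\delta=0$, since $1/\gamma\ge L\ge1000$. For the second, take $\gamma=0$. If $\varepsilon\ge1/k$, then $\varepsilon\ge2/L\ge2\sqrt\delta$, so $\ln(\varepsilon/(4\delta))\ge\frac14\ln(1/\delta)$. If $\varepsilon<1/k$, apply that case with $1/k$ in place of $\varepsilon$. □

## 6 Conclusions and Future Directions

Every matroid admits efficient jointly private optimization at the cost of $O(\ln(L/\gamma)/\varepsilon)$ units of capacity, and this cost is optimal for $\gamma\le1/L$. The same mechanism lets a matroid bandit algorithm hide each arm's complete reward history.

Two questions remain open. We do not know whether regret $\tilde O(\sqrt{LKn}+nr/\varepsilon)$ is achievable when $k$ is much larger than $1/\varepsilon^2$. We also do not know the optimal capacity for intersections of matroids, where Corollary 1 may be loose in both $d$ and $\alpha$.

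# Appendices

## A Utility Analysis of Algorithm 2

Call an arm of $S\setminus G_h$ a *survivor*. We show that no arm of $G_h$ is closed too early, and that no flat contains too many survivors.

*Proof of Theorem 2.* The algorithm runs the greedy algorithm once and evaluates $g$ at most $2mL$ times. This gives the running time.

**Step 1: $G_h\subseteq S$.** Suppose that $Z\subseteq H:=\mathrm{cl}(X)$ and $e\notin H$. Since $X\subseteq H$, we have $g(X,H)=b\cdot\mathrm{rk}(H)$ and $g(X,H+e)=b\cdot\mathrm{rk}(H+e)$. Lemma 3 then gives

$$c(e\mid X,Z)\ge c(e\mid X,H)=b.$$

So while the invariant $Z\subseteq\mathrm{cl}(X)$ holds, each coin breaks it with probability at most $2^{-b}$. It holds initially, and enlarging $X$ preserves it. It therefore holds throughout with probability at least $1-mL2^{-b}\ge1-\gamma/2$.

On this event, consider $e\in G_h$ at step (b) of its occupied slot. The set $X$ contains only arms rejected before $e$. By Lemma 5, $e\notin\mathrm{cl}(X)$. Hence $e\notin Z$, and $e$ is selected.

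**Step 2: the sampled survivors are always $b$-feasible.** Let $Y\subseteq X$ be the set of survivors sampled so far, and assume inductively that it is $b$-feasible. Consider an arm $e$ at its occupied slot, and suppose that $Y+e$ is not $b$-feasible. By Lemma 4, some set $A\ni e$ satisfies $|Y\cap A|=b\cdot\mathrm{rk}(A)$.

Feasibility of $Y$ gives $g(Y,\varnothing)=|Y|$. The candidate $A$ gives $g(Y,\{e\})\le|Y|$. Thus $c(e\mid Y,\varnothing)=0$, and Lemma 3 gives $c(e\mid X,Z)=0$. Arm $e$ is then closed with probability one, so it is not a survivor. This completes the induction.

**Step 3: the survivors are $s$-feasible.** Fix a flat $A$ of rank $i\ge1$. Whether an arm is a survivor is decided before its secret coin is tossed. We may therefore supply the coins of the successive survivors in $A$ from a single i.i.d. Bernoulli$(p)$ sequence.

If $A$ contains more than $si$ survivors, then by Step 2 the first $si$ coins of this sequence contain at most $bi$ ones. Their expected sum is $psi\ge8bi$. By Fact 2, this has probability at most $\exp(-bi)$.

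Since $b\ge2$ and $L2^{-b}\le\gamma/2$, we have $L\exp(-b)\le0.28\gamma$. A union bound over all flats gives failure probability at most

$$\sum_{i\ge1}\big(L\exp(-b)\big)^i\le\gamma/2.$$

Steps 1 and 3 prove (7). Adding the inequalities (1) for $G_h$ and $S\setminus G_h$ shows that $S$ is $(h+s)$-feasible. The weight bound follows from (2) and the nonnegativity of the weights. □

**Lemma 4.** Let $Y$ be $h$-feasible, and call $A$ *tight* if $|Y\cap A|=h\cdot\mathrm{rk}(A)$. Unions of tight sets are tight. If $Y+e$ is not $h$-feasible, then $e$ lies in a tight set.

*Proof.* For tight $A$ and $B$, submodularity and feasibility give

$$h\cdot\mathrm{rk}(A\cup B)\le|Y\cap A|+|Y\cap B|-h\cdot\mathrm{rk}(A\cap B)\le|Y\cap(A\cup B)|.$$

The reverse inequality is (1). For the second claim, a set on which $Y+e$ violates (1) contains $e$, and it is tight by integrality. □

**Lemma 5.** No arm of $G_h$ lies in the closure, in $M$, of the arms rejected before it.

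*Proof.* Let $e\in G_h$, and let $Y$ be the set of arms accepted before $e$. Adding any previously rejected arm to $Y$ makes it infeasible. By Lemma 4, all these arms lie in one set $A$ that is tight for $Y$. If $e\in\mathrm{cl}(A)$, then

$$|(Y+e)\cap\mathrm{cl}(A)|\ge h\cdot\mathrm{rk}(A)+1.$$

This contradicts the feasibility of $Y+e$. □

## B Regret Analysis of Algorithm 3

Define

$$\mathcal P=\big\{z\in\{0,\tfrac1n,\dots,1\}^E:\ z(A)\le k'\,\mathrm{rk}(A)\text{ for all }A\subseteq E\big\}.$$

A token set is $(nk')$-feasible in $\tilde M$ exactly when its vector of token fractions lies in $\mathcal P$. Every $z\in\mathcal P$ satisfies $z(E)\le K$.

Let $z^*$ maximize $\bar w\cdot z$ over $\mathcal P$, and let $V\ge\mathrm{OPT}_{k'}$ be the maximum. Let $x_j\in\mathcal P$ be the token fractions of the secret greedy solution in epoch $j$. Put

$$\Delta(z)=V-\bar w\cdot z,\qquad \mathrm{err}_j(z)=\sum_e z(e)\,|\hat w_j(e)-\bar w(e)|,\qquad B_j=2\eta_j\sqrt{LK}.$$

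*Proof of Theorem 4.*

**Feasibility.** With probability at least $1-\gamma/2$, all $J$ calls satisfy (7). A successful call gives

$$q_j\ge x_j\quad\text{coordinatewise},\qquad q_j(A)\le(k-s_2)\,\mathrm{rk}(A)\quad\text{for all }A. \tag{10}$$

After a successful call, Lemma 7 shows that each round is infeasible with probability at most $2L\exp(-\ell)=\gamma/(2n)$. This proves the first claim for every reward sequence.

**Estimation.** Condition on the history through the call in a complete epoch $j$, and put $N=2^j$. We claim that, for each arm, with probability at least $1-3\exp(-\ell)$,

$$|\hat w_{j+1}(e)-\bar w(e)|\le3\sqrt{\frac{\ell}{Nq_j(e)+1}}. \tag{11}$$

If $Nq_j(e)\le8\ell$, the right side is at least 1. Otherwise, by Fact 2, the arm is played at least $Nq_j(e)/2$ times, except with probability $\exp(-\ell)$. The plays are independent of this epoch's rewards. Hoeffding's inequality then bounds the error by $\sqrt{\ell/(Nq_j(e))}$, except with probability $2\exp(-\ell)$. This proves (11).

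Let $\mathcal G$ be the event that all calls succeed and that (11) holds for all arms and all $j<J-1$. Its complement has probability at most $\gamma/2+3LJ\exp(-\ell)\le2\gamma$. On $\mathcal G$, (10) and $N\le n$ give

$$|\hat w_{j+1}(e)-\bar w(e)|\le\frac{\eta_j}{5\sqrt{x_j(e)+1/n}}. \tag{12}$$

**Induction over epochs.** On $\mathcal G$, we show that

$$\mathrm{err}_j(z)\le\tfrac12\Delta(z)+B_j\qquad\text{for all }z\in\mathcal P. \tag{13}$$

For $j=0$, we have $\mathrm{err}_0(z)\le K\le B_0$. Assume (13) for $j$. By (12) and Lemma 6,

$$\begin{aligned}
\mathrm{err}_{j+1}(z)&\le\tfrac15\big(\hat w_j\cdot(x_j-z)+B_j\big)\\
&\le\tfrac15\big(\Delta(z)-\Delta(x_j)+\mathrm{err}_j(x_j)+\mathrm{err}_j(z)+B_j\big)\\
&\le\tfrac3{10}\Delta(z)+\tfrac35B_j .
\end{aligned}$$

Since $B_{j+1}=B_j/\sqrt2\ge\frac35B_j$, this proves (13) for $j+1$.

**Regret.** Lemma 6 with $z=z^*$ gives $\hat w_j\cdot(z^*-x_j)\le B_j$. On $\mathcal G$, it follows from (13) that

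$$\Delta(x_j)\le B_j+\mathrm{err}_j(z^*)+\mathrm{err}_j(x_j)\le3B_j+\tfrac12\Delta(x_j).$$

Hence $\bar w\cdot q_j\ge\bar w\cdot x_j\ge V-6B_j$ on $\mathcal G$. Since $V\le L$, every round $t$ of epoch $j$ satisfies

$$\mathbb E\,\bar w(A^t)=\mathbb E[\bar w\cdot q_j]\ge V-6B_j-2\gamma L.$$

Infeasible rounds reduce the total expected return by at most $\gamma Ln$. Using $\gamma Ln\le1$ and $2^{J-1}\le n$,

$$R_n\le n(\mathrm{OPT}_k-V)+180\sqrt{LK\ell}\sum_{j<J}2^{j/2}+3\le n(\mathrm{OPT}_k-\mathrm{OPT}_{k'})+620\sqrt{LKn\ell}.$$

Applying (2) gives (8). □

**Lemma 6.** For every epoch $j$ and every $z\in\mathcal P$,

$$\hat w_j\cdot z+\eta_j\sum_e\frac{z(e)}{\sqrt{x_j(e)+1/n}}\le\hat w_j\cdot x_j+B_j .$$

*Proof.* Drop the subscript $j$, and define $u(e,n+1)$ by the formula in step (a). Feasibility depends only on the number of tokens of each arm. The greedy basis $G$ therefore contains the first $nx(e)$ tokens of each arm $e$. Let $Y$ contain the first $nz(e)$ tokens of each arm.

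Extend $Y$ to a basis using tokens of $G$, and apply Fact 3. This gives an injection $\phi:Y\setminus G\to G\setminus Y$ such that replacing $\phi(a)$ by $a$ keeps $G$ feasible.

Suppose that $a$ belongs to arm $e$ and $\phi(a)$ to arm $e'$. Then $z(e)>x(e)$ and $z(e')<x(e')$. Replacing the last chosen token of $e'$ by the first unchosen token of $e$ gives the same counts, so this exchange is also feasible. Optimality of $G$ gives $u(e,nx(e)+1)\le u(e',nx(e'))$. Summing over $a$ and using $u\ge0$,

$$\sum_e(z(e)-x(e))^+\,u(e,nx(e)+1)\le\sum_{e:\,x(e)>0}(x(e)-z(e))^+\,u(e,nx(e)).$$

For each arm with $x(e)>0$, add the inequality $u(e,nx(e)+1)\le u(e,nx(e))$ with coefficient $\min\{x(e),z(e)\}$. We obtain

$$\sum_e z(e)\,u(e,nx(e)+1)\le\sum_{e:\,x(e)>0}x(e)\,u(e,nx(e)).$$

The left side is at least $\hat w\cdot z+\eta\sum_ez(e)/\sqrt{x(e)+1/n}-K/n$. The right side is at most $\hat w\cdot x+\eta\sum_e\sqrt{x(e)}$. Finally, $\sum_e\sqrt{x(e)}\le\sqrt{LK}$ by Cauchy–Schwarz, and $K/n\le\eta\sqrt{LK}$. □

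The next lemma is a standard sampling bound in the spirit of Karger (1998).

**Lemma 7.** Let $\lambda\ge\ln(2L)$ and $\sigma\ge\sqrt{2k\lambda}$. Let $q\in[0,1]^E$ satisfy $q(A)\le(k-\sigma)\mathrm{rk}(A)$ for all $A$. A set containing each arm $e$ independently with probability $q(e)$ is $k$-feasible with probability at least $1-2L\exp(-\lambda)$.

*Proof.* By Fact 2, a flat of rank $i$ receives more than $ki$ arms with probability at most $\exp(-\sigma^2i/(2k))\le\exp(-\lambda i)$. The sum over all flats is at most $\sum_{i\ge1}(L\exp(-\lambda))^i\le2L\exp(-\lambda)$. □

## C Intersections of Matroids

*Proof of Corollary 1.* We run $I=\lceil\ln(d)/\alpha^2\rceil$ iterations. Each arm $e$ maintains a distribution $\theta_e$ on $[d]$ using Fact 4.

In each iteration and for each $i\in[d]$, run Algorithm 2 on $M_i$ with the weights $w(e)\theta_e(i)$, rounded down to multiples of $\alpha/d$. Use the parameters $\varepsilon/(dI)$ and $\gamma/(2dI)$, and let $s$ be the resulting value of (6). Use the capacity

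$$h=k-s-\sigma,\qquad \sigma=\big\lceil\sqrt{2k\ln(4dL/\gamma)}\,\big\rceil.$$

For large $C$ we have $h\ge(1-\alpha)k$. If $S_i$ is the output, arm $e$ gives expert $i$ the loss $\mathbb 1\{e\in S_i\}$.

At the end, let $q(e)$ be the minimum over $i$ of the fraction of iterations in which $e\in S_i$. Select each arm independently with probability $q(e)$. Each arm uses only its own weight and the public transcripts, so composition and Fact 1 give $\varepsilon$-JDP.

All calls succeed with probability at least $1-\gamma/2$. On this event, $q(A)\le(k-\sigma)\mathrm{rk}_i(A)$ for all $i$ and $A$. By Lemma 7, the final set then violates some matroid with probability at most $\gamma/2$.

Let $A^*$ be an optimal set. Each successful call satisfies

$$\sum_{e\in S_i}w(e)\theta_e(i)\ge(1-\alpha)\sum_{e\in A^*}w(e)\theta_e(i)-\alpha L/d .$$

Sum over $i$ and average over the iterations. The right side is at least $\mathrm{OPT}-2\alpha L$. By Fact 4, the left side is at most $\sum_ew(e)(q(e)+\alpha)$. Hence $w\cdot q\ge\mathrm{OPT}-3\alpha L$. Failed calls cost at most $\gamma L\le\alpha L$ in expectation. □

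**Fact 2.** (Chernoff, Bernstein and Hoeffding inequalities). Let $U$ be a sum of $N$ independent random variables in $[0,1]$, let $\nu\ge\mathbb EU$, and let $a>0$. Then

$$\mathbb P\{U\le\tfrac12\mathbb EU\}\le\exp(-\mathbb EU/8),\qquad \mathbb P\{U\ge\nu+a\}\le\exp\Big(-\frac{a^2}{2(\nu+a)}\Big),$$

$$\mathbb P\{|U-\mathbb EU|\ge Na\}\le2\exp(-2Na^2).$$

**Fact 3.** (Brualdi, 1969). For bases $B$ and $B'$ of a matroid, there is a bijection $\phi:B'\setminus B\to B\setminus B'$ such that $(B\setminus\{\phi(a)\})+a$ is a basis for every $a\in B'\setminus B$.

**Fact 4.** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Consider any sequence of $I$ loss vectors in $[0,1]^d$. Exponential weights chooses each distribution on $[d]$ from the preceding losses, and its average loss exceeds that of the best expert by at most $\sqrt{\ln(d)/(2I)}$.
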